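# On the cost of Fisher information singularity in the sine-skewed Cosine model on high-dimensional tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sine-skewed Cosine distribution on the $d$-dimensional torus has a singular Fisher information matrix at symmetry. We determine how much accuracy is lost as a result. We assume that the interactions form a known connected graph of bounded degree, and that the unknown concentrations and absolute interaction strengths lie in a fixed compact subset of $(0,\infty)$. We find the minimax root mean squared error for the location and for the skewness of any one angle, up to constants independent of $d$ and of the sample size $n$. It is $n^{-1/6}d^{-1/2}$ for $d\le n^{1/3}$, and an explicit function of effective resistances otherwise. For $d\ge\sqrt n$ it is $n^{-1/3}$ on a chain, $(\log n/n)^{1/2}$ on a square grid and $n^{-1/2}$ on a cubic grid. On large enough portions of an infinite graph, the parametric rate is attainable if and only if the graph is transient. Under the same assumptions, the Sine model has the parametric rate for every $d\ge2$.

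**Keywords:** Directional statistics · Fisher information singularity · Minimax rate · Effective resistance

## 1 Introduction

Angular measurements often come in large numbers and with a natural notion of neighbourhood. The dihedral angles of a protein are arranged along a chain [14], and phases recorded in the brain are linked by a network [9]. One observation is then a point of the torus $\mathbb T^d$, and $d$ need not be small compared with the sample size $n$.

Two standard symmetric models for such data are the multivariate Sine and Cosine distributions [14]. To allow for asymmetry, Ameijeiras-Alonso and Ley [2] replace a symmetric density $f_0$ by

$$
\theta\mapsto f_0(\theta-\mu)\Big(1+\sum_{j=1}^d\lambda_j\sin(\theta_j-\mu_j)\Big),\qquad \mu\in\mathbb T^d,\quad\sum_{j=1}^d|\lambda_j|\le1. \tag{1}
$$

The constraint on the skewness $\lambda$ is exactly what makes (1) non-negative.

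The Fisher information matrix (FIM) of (1) can be singular at $\lambda=0$. This was found on the circle in [12] and for the bivariate Cosine model in [3]. Schutte, Loizidou and Laheurte [18] traced the singularity to a translation invariance of one factor of $f_0$. They showed that it affects the Cosine model in every dimension, while the Sine model avoids it.

In models of fixed dimension, singularity leads to slow rates such as $n^{-1/4}$ or $n^{-1/6}$, and to difficulty in recovering the sign of a parameter [6, 17]. It is therefore regarded as a serious defect, and Ley and Loizidou [11] have proposed a different skewing scheme partly for this reason. These works do not determine how accurately the Cosine model can be estimated, or how the answer depends on $d$ and on which angles interact.

We answer this question for single coordinates of $\mu$ and $\lambda$, when the interaction graph is known, connected and of bounded degree, and the base parameters are bounded away from zero and infinity. The FIM always has a one-dimensional kernel, yet the minimax rate ranges from $n^{-1/6}$ to $n^{-1/2}$. In high dimension, the singularity leaves the parametric rate intact precisely when the random walk on the graph is transient. No weak-dependence condition is needed.

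Laplacians and resistances are known to govern estimation when independent noisy differences are *observed* along the edges of a graph [1, 4, 7]. As noted in [1], the resulting dichotomy parallels the Mermin–Wagner theorem [15]. In (1) such differences are not observed. They have to be extracted from a singular, possibly strongly dependent model, with so little bias that about $\sqrt n$ of them can be added up. For this we adapt interaction screening [16, 19]. We also borrow the divisible sandpile [10] and a classical positivity argument for the XY model (see [5]).

Section 2 states the results, Section 3 evaluates them on familiar graphs, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Minimax rates on the $d$-dimensional torus

Let $G=(V,E)$ be a graph with $d$ vertices. Orient each edge $e=(i,j)$ arbitrarily, and write $\nabla_eu=u_i-u_j$ and $\mathcal E(u)=\sum_e(\nabla_eu)^2$. The Cosine density on $G$ is

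$$
f_0(x)\propto\exp\Big(\sum_{j\in V}\kappa_j\cos x_j+\sum_{e\in E}\beta_e\cos\nabla_ex\Big). \tag{2}
$$

**Assumption 1.** The graph $G$ is known and connected, with degrees at most $\Delta$. All $\kappa_j$ and $|\beta_e|$ lie in $[1/K,K]$, for a known $K\ge1$.

Throughout, $n\ge2$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Delta$ and $K$.

At $\lambda=0$, combine the location scores with coefficients $\alpha_j$ and the skewness scores with coefficients $\gamma_j$. With $x=\theta-\mu$, the result is

$$
\sum_j(\kappa_j\alpha_j+\gamma_j)\sin x_j+\sum_e\beta_e(\nabla_e\alpha)\sin\nabla_ex. \tag{3}
$$

It vanishes for $\alpha=(1,\dots,1)$ and $\gamma=-\kappa$, which is the singularity found in [18]. Our first result describes the whole quadratic form $\mathcal I(\alpha,\gamma)$ of the FIM, that is, the variance of (3).

**Theorem 1.** *Under Assumption 1,*

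$$
\mathcal I(\alpha,\gamma)\gtrsim\sum_j(\kappa_j\alpha_j+\gamma_j)^2+\mathcal E(\alpha).
$$

*If all $\beta_e>0$, the reverse inequality also holds. The efficient information for location, $\min_\gamma\mathcal I(\alpha,\gamma)$, is then comparable to the Laplacian form $\mathcal E(\alpha)$.*

Fix a vertex $o$. For $o\in A\subseteq V$, the effective resistance between $o$ and the complement of $A$ is

$$
R(A)=1/\min\{\mathcal E(u):u_o=1,\ u=0\text{ outside }A\},
$$

with $R(V)=\infty$. Define

$$
\rho=\rho_n(G,o)=\begin{cases}n^{-1/6}d^{-1/2},& d\le n^{1/3},\\[6pt] \displaystyle\max_{A\ni o}\ \min\Big\{\frac1{|A|},\sqrt{\frac{R(A)}n}\Big\},& d>n^{1/3}.\end{cases} \tag{4}
$$

Given $n$ independent observations from (1), let

$$
\mathcal M_n(\mu_o)=\inf_{\hat\mu_o}\ \sup_{\mu,\lambda,\kappa,\beta}\big(\mathbb E|\hat\mu_o-\mu_o|^2\big)^{1/2},
$$

and define $\mathcal M_n(\lambda_o)$ in the same way. The supremum is over all parameters allowed by (1) and Assumption 1. Distances between angles are measured along the circle.

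**Theorem 2.** *For the sine-skewed Cosine model under Assumption 1,*

$$
\mathcal M_n(\mu_o)\asymp\mathcal M_n(\lambda_o)\asymp\rho_n(G,o).
$$

*The lower bounds remain valid if $\kappa$ and $\beta$ are known and fixed at any admissible values with all $\beta_e>0$.*

To read (4), imagine shifting the locations in $A$ by about $t$ and compensating through the skewness. The constraint in (1) permits this when $t\lesssim1/|A|$. The change at the boundary of $A$ goes undetected when $nt^2\lesssim R(A)$. For $A=V$ there is no boundary, and the sign of $t$ is visible only through a third-order effect, of size $(t\sqrt d)^3$.

**Corollary 1.** *Let $G_\infty$ be an infinite connected graph of bounded degree. Let $G_n$ be finite connected induced subgraphs containing the ball of radius $\sqrt n$ around $o$, and consider the sine-skewed Cosine model on $G_n$ under Assumption 1. If the simple random walk on $G_\infty$ is transient, both minimax errors are of order $n^{-1/2}$. If it is recurrent, both errors multiplied by $\sqrt n$ tend to infinity.*

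The Sine model is obtained from (2) by replacing $\cos\nabla_ex$ with $\sin x_i\sin x_j$. For this model the geometry plays no role.

**Theorem 3.** *For the sine-skewed Sine model under Assumption 1, with $d\ge2$, we have $\mathcal M_n(\mu_o)\asymp\mathcal M_n(\lambda_o)\asymp n^{-1/2}$.*

## 3 Examples of known graphs

Let $d>n^{1/3}$. A set $A\ne V$ misses some vertex within distance $|A|$ of $o$. The resistance between $o$ and that vertex bounds $R(A)$, so $R(A)\le|A|$. Taking weighted geometric means gives

$$
\min\{1/|A|,\sqrt{R(A)/n}\}\le\min\{n^{-1/3},\,n^{-1/6}|A|^{-1/2}\}. \tag{5}
$$

This also holds for $A=V$. Considering $A=\{o\}$ as well, we obtain $n^{-1/2}\lesssim\rho\le n^{-1/3}$.

- **Chains and cycles.** A ball of radius $r$ has at most $2r+1$ vertices and resistance at least $r/2$. Taking $r\asymp n^{1/3}$ gives $\rho\asymp n^{-1/3}$. The geometry of a protein backbone is thus a least favourable one.

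- **Square grids.** Two vertices at distance $k$ have resistance $O(\log 2k)$, and a ball of radius $r$ has $R\gtrsim\log 2r$ [13, Chapter 2]. Using $A=V$ and a ball of radius about $n^{1/8}$ for the lower bound, we find $\rho\asymp1/d+\sqrt{\log n/n}$.

- **Cubic grids in three or more dimensions.** Resistances between vertices are bounded [13, Chapter 2], so $\rho\asymp1/d+n^{-1/2}$. For $d\ge\sqrt n$, the singular Cosine model has the same rate as the Sine model.

- **Trees.** Take a spherically symmetric tree rooted at $o$, of depth at least $\sqrt n$, with about $r^b$ vertices at level $r$. Here $0\le b<1$, and constants may depend on $b$. A ball of radius $r$ has size of order $r^{1+b}$ and resistance of order $r^{1-b}$. Conversely, a set of size at most $cr^{1+b}$ misses half of one of the first $r$ levels, and the uniform flow to that level gives $R(A)\lesssim r^{1-b}$. Hence $\rho\asymp n^{-(1+b)/(3+b)}$, and every exponent in $[1/3,1/2)$ occurs.

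- **A non-singular model with a slow rate.** Take a chain starting at $o$, with $d\ge3n^{1/3}$ and all $\beta_e>0$. Multiply (2) by $\exp(\cos2x_d)$, where $d$ is the far end. The FIM becomes non-singular, since a null vector would need $\nabla\alpha=0$ and $\alpha_d=0$. The density changes only by a bounded factor, so Appendix B still applies with $A$ equal to the first $\lceil n^{1/3}\rceil$ vertices. Both minimax errors remain $\gtrsim n^{-1/3}$.

When $d$ grows with $n$, invertibility of the FIM is therefore neither necessary nor sufficient for the parametric rate.

## 4 Discussion

The kernel identified in [18] describes one global ambiguity between location and skewness. Once $d$ exceeds $n^{1/3}$, localized versions of this ambiguity also matter, and resistances measure their cost. The estimators that attain the bound never use the normalizing constant of (2). By Chebyshev's inequality, they give confidence intervals of length $O(\rho)$ at any fixed level, valid over the whole parameter space.

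We have not determined sharp constants, the behaviour of maximum likelihood, or the rate when the graph is unknown. The upper bound allows interactions of either sign, but the lower bound for a *fixed* base is proved only for positive ones. The improvement with dimension uses the constraint in (1), so the product form of sine-skewing considered in [3] would need a separate analysis.

## Appendix A. Proof of Theorem 1

In all the proofs, $x=\theta-\mu$ and $S=\sum_j\lambda_j\sin x_j$. We write $\mathbb E_0$ for expectation when $\lambda=0$, $P_n$ for a sample mean, and $[t]$ for the representative of an angle $t$ in $(-\pi,\pi]$.

Since $S$ is odd and $|S|\le1$, we have $\mathbb Eg\le2\mathbb E_0g$ for $g\ge0$, and $\mathbb Eg=\mathbb E_0g$ for $g$ even in $x$. Under $f_0$, any set of at most $\Delta+1$ coordinates has conditional density $\asymp1$ given the others.

Theorem 1 follows by applying the next lemma to (3).

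**Lemma 1.** *Let $X=\sum_ja_j\sin x_j+\sum_eb_e\sin\nabla_ex$ and $\sigma^2=\sum a_j^2+\sum b_e^2$. Then $\mathbb E_0X^2\gtrsim\sigma^2$. If all $\beta_e>0$, then $\mathbb E_0X^2\lesssim\sigma^2$ and $\mathbb E_0X^6\lesssim\sigma^6$.*

*Proof.* Split $V$ into $\Delta+1$ sets with no internal edges. Given the coordinates outside one such set, $X$ is a sum of independent terms. Therefore

$$
(\Delta+1)\operatorname{Var}_0X\ge\sum_j\mathbb E_0\operatorname{Var}_0(X\mid x_l,\ l\ne j).
$$

The $j$th term is comparable to its value under the uniform law, which is $(a_j^2+\sum_{e\ni j}b_e^2)/2$. This proves the first claim.

For $\beta>0$, write $\beta\cos y+b\sin y=\beta'\cos(y-c)$, where $0\le\beta'-\beta\le b^2/(2\beta)$. Apply this to every vertex and edge factor of $e^Xf_0$. The Fourier coefficients of $e^{\beta'\cos y}$ are positive, so the integral of the product is largest when all phases $c$ vanish. Since $e^{\beta'\cos y}\le e^{\beta'-\beta}e^{\beta\cos y}$, we obtain $\mathbb E_0e^X\le e^{K\sigma^2/2}$. Applying this to all multiples of $X$ gives the moment bounds. ∎

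## Appendix B. Proof of the lower bound in Theorem 2

Fix $\kappa$ and $\beta$ with all $\beta_e>0$. Let $A=V$ if $d\le n^{1/3}$, and otherwise let $A$ attain the maximum in (4). Let $v$ be the minimizer defining $R(A)$, so that $0\le v\le1$. Put $u=\varepsilon\rho v$ for a small constant $\varepsilon$. By (4) and (5),

$$
\|u\|_1\le\varepsilon,\qquad\mathcal E(u)\le\varepsilon^2/n,\qquad\|u\|_2^6\le\varepsilon^6/n.
$$

Let $p_\pm$ be the density (1) with $\mu=\pm u$ and $\lambda_j=\mp\kappa_j\sin u_j$. These parameters are admissible if $K\varepsilon\le1/4$, and $p_-(\theta)=p_+(-\theta)$. Set

$$
X=\sum_j\kappa_j\sin u_j\cos u_j\sin\theta_j,\qquad Y=\sum_j\kappa_j\sin^2u_j\cos\theta_j,\qquad W=\sum_e\beta_e\sin(\nabla_eu)\sin(\nabla_e\theta).
$$

Then $|X|,|Y|\le1/4$, $|Y|\lesssim\|u\|_2^2$, and

$$
\log\frac{p_+}{p_-}=2\sum_j\kappa_j\sin u_j\sin\theta_j+2W+\log\frac{1+Y-X}{1+Y+X}.
$$

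The first term is $2X+O(\|u\|_2^3)$, and the last is $-2X+O(|X|^3+|XY|)$. Hence

$$
|\log(p_+/p_-)|\lesssim|W|+|X|^3+\|u\|_2^3.
$$

Under $p_+$ we have $\theta=x+u$. Replacing $\theta$ by $x$ changes $X$ by $O(\|u\|_2^2)$ and $W$ by $O(\mathcal E(u))$. Lemma 1 and the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a+b)\log^2(a/b)$ now give

$$
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\tfrac12\int p_+\log^2(p_+/p_-)\lesssim\mathcal E(u)+\|u\|_2^6\lesssim\varepsilon^2/n.
$$

For small $\varepsilon$, the two laws of the sample are thus within total variation distance $1/2$. Their values of $\mu_o$ differ by $2\varepsilon\rho$, and their values of $\lambda_o$ by $2\kappa_o\sin(\varepsilon\rho)$. Under one of the two laws, any estimator errs by at least half this difference with probability at least $1/4$. ∎

## Appendix C. Local estimators

The following lemma shows that differences of neighbouring locations can be estimated with very little bias, even where the locations themselves are poorly determined.

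**Lemma 2.** *There are estimators $\hat k_i,\hat m_i,\tilde m_i,\hat\delta_e$, data-dependent functions $\Lambda_i$, and random variables $0\le\eta_i\lesssim1$ with $\mathbb E\eta_i^6\lesssim n^{-3}$, such that the following hold with $r_i=\eta_i(|\lambda_i|+\eta_i^{1/2})$.*

*(a) $|\hat k_i-\kappa_i|+|\hat m_i-\mu_i|^3\lesssim\eta_i$, and $\hat k_i\in[1/K,K]$.*

*(b) $|\tilde m_i-\mu_i|\lesssim|\lambda_i|+\eta_i$, and $|\tilde m_i-\hat m_i|\le1/4$.*

*(c) $|\Lambda_i(t)-\lambda_i|\lesssim|t-\mu_i|+\eta_i$ for every angle $t$.*

*(d) For $e=(i,j)$,*

$$
[\hat\delta_e-\nabla_e\mu]=P_n\psi_e+O(r_i+r_j),\qquad|P_n\psi_e|\lesssim\eta_i.
$$

*Here $\psi_e=O(1)$ is a function of $\theta_i$ and its neighbours, with $\mathbb E\psi_e=0$ and $\mathbb E_0(\psi_e\mid\theta_l,\ l\ne i)=0$.*

*Proof.* **Step 1: the fit.** Fix $i$, and write $\kappa=\kappa_i$, $\lambda=\lambda_i$ and $y=(\theta_j)_{j\sim i}$. For an angle $m$, put $\varphi=\theta_i-m$ and

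$$
t_m=\big(\cos\varphi,\ (\cos(\theta_i-\theta_j),\sin(\theta_i-\theta_j))_{j\sim i}\big).
$$

A trial parameter is $\xi=(m,z)$, where $z=(k,(b_j,b_j')_{j\sim i})$ has $k\in[1/K,K]$ and $|b_j|,|b_j'|\le K$. Set $H_\xi=z^\top t_m$. The terms of $\log f_0(\theta-\mu)$ involving $\theta_i$ equal $H_{\xi^*}$, where $\xi^*=(\mu_i,z^*)$ has $k=\kappa$ and $b_j+\mathrm ib_j'=\beta_{ij}e^{\mathrm i(\mu_i-\mu_j)}$.

Integrating out the other coordinates shows that the density of $(\theta_i,y)$ with respect to the uniform law is

$$
e^{H_{\xi^*}}\{\mathcal A(y)+\lambda\mathcal B(y)\sin(\theta_i-\mu_i)\},\qquad \mathcal B\asymp1,\quad0\le\mathcal A\le2\mathcal B.
$$

Let $\langle\cdot\rangle$ denote a uniform average. Since $\mathcal A-\mathcal B$ is odd in $x$, we have $\langle\mathcal A\rangle=\langle\mathcal B\rangle\asymp1$. For functions $\chi$ and $q$,

$$
\mathbb E[e^{-H_\xi}\chi(\varphi)q(y)]=\langle q\,\Phi_\chi\rangle_y,\qquad
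\Phi_\chi=\big\langle e^{H_{\xi^*}-H_\xi}\{\mathcal A+\lambda\mathcal B\sin(\theta_i-\mu_i)\}\chi(\varphi)\big\rangle_\varphi .
$$

Let $\hat\xi=(\hat m,\hat z)$ be a measurable minimizer of

$$
D_n(\xi)=\sum_\chi\ \sum_{\ell\in\mathbb Z^{\deg i}}2^{-\|\ell\|_1}\big|P_n[e^{-H_\xi}\chi(\varphi)e^{\mathrm i\ell\cdot y}]\big|,
$$

where $\chi$ ranges over $\cos\varphi,\cos2\varphi,\sin2\varphi,\cos3\varphi,\sin3\varphi$. This defines $\hat m_i$ and $\hat k_i$. The population version $D$ vanishes at $\xi^*$.

Define $\eta=\eta_i$ by the same sum, with $\chi=1$ and $\chi=\sin\varphi$ also included, and with $|P_n[\cdots]|$ replaced by the $C^1$ norm in $\xi$ of $(P_n-\mathbb E)[\cdots]$. The $\xi$-derivatives of the integrands of any fixed order are bounded uniformly in $\ell$. Hence $\eta\lesssim1$. Sobolev embedding in $\xi$, with the usual moment bound for bounded averages, gives $\mathbb E\eta^6\lesssim n^{-3}$. Moreover $D(\hat\xi)\le2\eta$.

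**Step 2: uniform consistency.** We claim that for each $\varepsilon>0$, $D(\xi)$ is bounded below on $|\xi-\xi^*|\ge\varepsilon$ by a positive constant depending only on $\varepsilon,\Delta,K$.

Otherwise, pass to a sequence with fixed degree along which $D\to0$, the quantities $\xi,\xi^*,\lambda$ converge, and $\mathcal A,\mathcal B$ converge weak-$*$. In the limit, $\xi\neq\xi^*$, $\mathcal A\ge0$, $\langle\mathcal A\rangle>0$, and the five functions $\Phi_\chi$ vanish almost everywhere.

For fixed $y$, write $H_{\xi^*}-H_\xi=\sigma\cos(\theta_i-\vartheta)$ with $\sigma\ge0$. Testing against $\cos l(\theta_i-\vartheta)$ gives

$$
\mathcal A(y)I_l(\sigma)+c(y)I_l'(\sigma)=0,\qquad l=2,3,
$$

where $I_l$ is the modified Bessel function and $c(y)$ does not depend on $l$. Bessel's equation yields $\{\sigma(I_2I_3'-I_3I_2')\}'=5I_2I_3/\sigma$, so this system has positive determinant for $\sigma>0$. Hence $\sigma=0$ almost everywhere on $\{\mathcal A>0\}$. The trigonometric polynomial $H_{\xi^*}-H_\xi$ then vanishes on a set of positive measure, and so identically. This forces $\xi=\xi^*$, a contradiction.

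Let $\mathcal Q$ be the real span of $1$ and the $\cos y_j,\sin y_j$. The same compactness argument gives the first of the following inequalities, and $D(\hat\xi)\le2\eta$ gives the second for the five functions $\chi$:

$$
\langle\mathcal Aq^2\rangle\gtrsim\langle q^2\rangle,\qquad|\langle q\,\Phi_\chi\rangle|\lesssim\eta\langle q^2\rangle^{1/2}\ \text{ at }\hat\xi,\qquad q\in\mathcal Q. \tag{6}
$$

The error bounds of the lemma are trivial when $\eta$ exceeds a fixed constant. We may therefore assume that $\eta$ and $|\hat\xi-\xi^*|$ are as small as required.

**Step 3: rates.** Put $h=[m-\mu_i]$ and $s=|z-z^*|$. Since

$$
H_{\xi^*}-H_\xi=\kappa\{\cos(\varphi+h)-\cos\varphi\}+(z^*-z)^\top t_m,
$$

we have

$$
\Phi_\chi=\mathcal Aa_\chi(h)-\frac{\lambda\mathcal B}\kappa a_\chi'(h)+\mathcal A(z^*-z)^\top\langle t_m\chi\rangle_\varphi+O\big(s(s+|h|+|\lambda|)\big), \tag{7}
$$

where $a_\chi(h)=\langle e^{\kappa\cos(\varphi+h)-\kappa\cos\varphi}\chi(\varphi)\rangle$. The following Taylor expansions may be differentiated in $h$:

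$$
a_1=1+O(h^2),\qquad a_{\sin\varphi}=-\tfrac{\kappa h}2+O(h^3),\qquad a_{\cos\varphi}=-\tfrac{\kappa h^2}4+O(h^4),
$$

$$
a_{\cos2\varphi}=-\tfrac{\kappa^2h^2}8+O(h^4),\qquad a_{\sin2\varphi}=\tfrac{\kappa^2h^3}8+O(h^5).
$$

Now take $\xi=\hat\xi$. Use (6) with $q=1$ and $\chi=\cos2\varphi,\sin2\varphi$, and recall that $\langle\mathcal A\rangle=\langle\mathcal B\rangle$. This gives

$$
|h(\kappa h-2\lambda)|+|h^2(\kappa h-3\lambda)|\lesssim\eta+s+|h|(|h|^3+|\lambda|h^2).
$$

Both $\kappa h^3$ and $\lambda h^2$ are fixed linear combinations of $h^2(\kappa h-2\lambda)$ and $h^2(\kappa h-3\lambda)$. As $h$ is small, it follows that

$$
|h|^3+|\lambda|h^2+|h(\kappa h-2\lambda)|\lesssim\eta+s. \tag{8}
$$

Let $g_m(y)$ be the value of $t_m$ at $\theta_i=m$. Its entries form an orthogonal basis of $\mathcal Q$, so $\Gamma_m=\langle\mathcal Ag_mg_m^\top\rangle$ is uniformly positive definite. Define

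$$
\Psi_\xi=e^{-H_\xi}(k\cos\varphi-2\cos2\varphi)\,g_m(y).
$$

This combination is chosen to cancel the quadratic terms, since $ka_{\cos\varphi}-2a_{\cos2\varphi}=O(sh^2+h^4)$. By (7),

$$
\mathbb E\Psi_\xi=\tfrac k2\Gamma_m(z^*-z)+O\big(s(s+|h|+|\lambda|)+h^4+|\lambda||h|^3\big). \tag{9}
$$

At $\hat\xi$ the left side is $O(\eta)$. If $|\lambda|\le c_0$ for a small constant $c_0$, then (8) and (9) give $s\lesssim\eta$.

If $|\lambda|>c_0$, write $H_{\xi^*}-H_\xi=q_1\cos\varphi+q_2\sin\varphi$. Here $q_1,q_2\in\mathcal Q$ and $\langle q_1^2+q_2^2\rangle\asymp|\xi-\xi^*|^2$. Up to errors $O(|\xi-\xi^*|^2)$,

$$
\Phi_{\sin2\varphi}=\lambda\mathcal Bq_1/4,\qquad\Phi_{\cos2\varphi}=-\lambda\mathcal Bq_2/4 .
$$

Testing against $q_1$ and $q_2$ in (6) gives $|\hat\xi-\xi^*|\lesssim\eta$.

In both cases $s\lesssim\eta$, and (8) yields

$$
s+|h|^3+|\lambda|h^2\lesssim\eta,\qquad|h|\lesssim|\lambda|+\eta^{1/2}. \tag{10}
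$$

This proves (a). It also shows that the remainder in (9) is $O(r_i)$ at $\hat\xi$.

**Step 4: proof of (b) and (c).** Let $L_n(\xi)=2P_n[e^{-H_\xi}\sin\varphi]/P_n[e^{-H_\xi}]$. The denominator is always $\asymp1$. By (7), for every $\xi$,

$$
L_n(\xi)=\lambda-\kappa h+O(\eta+s+h^2+|\lambda h|).
$$

Thus $\Lambda_i(t)=L_n(t,\hat z)$ satisfies (c). By (10), $L_n(\hat\xi)/\hat k=-h+O(|\lambda|+\eta)$. Project this number onto $[-1/4,1/4]$, which contains $-h$, and add the result to $\hat m$. This defines $\tilde m_i$ and proves (b).

**Step 5: proof of (d).** Take one Newton step,

$$
\tilde z=\hat z+\frac2{\hat k}\hat\Gamma^{-1}P_n\Psi_{\hat\xi},\qquad\hat\Gamma=P_n[e^{-H_{\hat\xi}}g_{\hat m}g_{\hat m}^\top],
$$

with $\tilde z=\hat z$ if $\hat\Gamma$ is singular. Both $\hat\Gamma$ and $\Gamma_{\hat m}$ equal $\Gamma_{\mu_i}+O(|h|+\eta)$. From (9), the $C^1$ bound in the definition of $\eta$, and $\mathbb E\Psi_{\xi^*}=0$, we get

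$$
P_n\Psi_{\hat\xi}=\tfrac{\hat k}2\Gamma_{\hat m}(z^*-\hat z)+P_n\Psi_{\xi^*}+O(r_i).
$$

Since $s$ and $|P_n\Psi_{\xi^*}|$ are $O(\eta)$, it follows that

$$
\tilde z-z^*=\tfrac2\kappa\Gamma_{\mu_i}^{-1}P_n\Psi_{\xi^*}+O(r_i).
$$

For $e=(i,j)$, let $\hat\delta_e$ be whichever of the two angles $\arg\{\pm(\tilde b_j+\mathrm i\tilde b_j')\}$ is closer to $\hat m_i-\hat m_j$, with any convention in degenerate cases. By (a), this selects the sign of $\beta_e$ unless $r_i+r_j\gtrsim1$. Linearizing the argument gives (d), with $\psi_e$ a bounded linear combination of the entries of $\Psi_{\xi^*}$. Finally, under $\mathbb E_0$ the conditional density of $\theta_i$ is proportional to $e^{H_{\xi^*}}$, so $\Psi_{\xi^*}$ has conditional mean zero. ∎

**Lemma 3.** *If a deterministic $J\in\mathbb R^E$ has $O(\sqrt n)$ non-zero entries, then*

$$
\Big\|\sum_eJ_eP_n\psi_e\Big\|_{L^4}+\Big\|\sum_{e=(i,j)}|J_e|(r_i+r_j)\Big\|_{L^4}\lesssim\frac{\|J\|_2}{\sqrt n}.
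$$

*Proof.* Let $Y=\sum_eJ_e\psi_e$. By Lemma 2(d), $\mathbb E_0\psi_e\psi_{e'}=0$ unless the initial vertices of $e$ and $e'$ are equal or adjacent. Hence $\mathbb EY^2\le2\mathbb E_0Y^2\lesssim\|J\|_2^2$. Also $\mathbb EY=0$ and $|Y|\lesssim\|J\|_1\lesssim n^{1/4}\|J\|_2$. Therefore

$$
\mathbb E(P_nY)^4\le3(\mathbb EY^2)^2/n^2+\mathbb EY^4/n^3\lesssim\|J\|_2^4/n^2.
$$

The second norm is $\lesssim n^{-1/2}\|J\|_\infty\|\lambda\|_1+n^{-3/4}\|J\|_1\lesssim n^{-1/2}\|J\|_2$. ∎

## Appendix D. Proof of the upper bound in Theorem 2

By Lemma 2(c) and $\rho\gtrsim n^{-1/2}$, it suffices to estimate $\mu_o$. We then take $\hat\lambda_o=\Lambda_o(\hat\mu_o)$.

### D.1 The case $d>n^{1/3}$

We first spread a unit mass from $o$ so that no vertex holds more than $\tau=2\rho$. Let $U$ minimize

$$
\tfrac12\mathcal E(U)-U_o+\tau\sum_jU_j\qquad\text{over }U\ge0.
$$

A minimizer exists because $\tau d\ge2$ and $U_o\le d^{-1}\sum_jU_j+\sqrt{d\,\mathcal E(U)}$. Put $J=\nabla U$ and $w_j=\mathbf 1_{\{j=o\}}-\sum_{i\sim j}(U_j-U_i)$. Summation by parts gives

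$$
\sum_eJ_e\nabla_ev=v_o-\sum_jw_jv_j\qquad\text{for all }v\in\mathbb R^V. \tag{11}
$$

In particular $\sum_jw_j=1$. The optimality conditions give $w\le\tau$, with equality on $A=\{U>0\}$. Outside $A$, the definition of $w$ gives $w\ge0$. Thus $|A|\le1/\tau\lesssim\sqrt n$, and $J$ has $O(\sqrt n)$ non-zero entries.

Suppose that $U\ne0$. By (11), $\mathcal E(U)=U_o-\tau\sum_jU_j$, so $o\in A$ and $\mathcal E(U)\le U_o\le\sqrt{R(A)\mathcal E(U)}$. Since $1/|A|>\rho$, definition (4) forces $R(A)\le n\rho^2$. Hence $\|J\|_2^2\le n\rho^2$, which also holds if $U=0$.

Define

$$
\hat\mu_o=\tilde m_o+\sum_{e=(i,j)}J_e\,[\hat\delta_e-\tilde m_i+\tilde m_j],
$$

and let $\omega_j=[\tilde m_j-\mu_j]$. If $\eta_i+\eta_j$ is small, then $\omega_i$, $\omega_j$ and $[\hat\delta_e-\nabla_e\mu]$ are at most $1/2$ in absolute value, so no reduction modulo $2\pi$ occurs when they are combined. Otherwise $r_i+r_j\gtrsim1$. In both cases

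$$
[\hat\delta_e-\tilde m_i+\tilde m_j]=P_n\psi_e-\nabla_e\omega+O(r_i+r_j).
$$

By (11), modulo $2\pi$,

$$
\hat\mu_o-\mu_o=\sum_eJ_e\{P_n\psi_e+O(r_i+r_j)\}+\sum_jw_j\omega_j .
$$

The first sum has $L^2$ norm $O(\rho)$ by Lemma 3. By Lemma 2(b), the second has $L^2$ norm $\lesssim\tau\|\lambda\|_1+n^{-1/2}\lesssim\rho$. ∎

### D.2 The case $d\le n^{1/3}$

If $d$ is bounded by a constant $d_0(\Delta,K)$, take $\hat\mu_o=\hat m_o$ and use Lemma 2(a). For larger $d$, we locate $\mu_o$ as an approximate double root of one estimating function. Put $\zeta_0=(d^3/n)^{1/2}\le1$, so that $\rho=\zeta_0^{1/3}/d$.

**The estimating function.** Compute the estimators of Lemma 2 from the first half of the sample. Summing $\pm\hat\delta_e$ along a simple path from $o$ to $j$ gives an estimator $\hat\nu_j$ of $\mu_j-\mu_o$. By Lemma 3 its $L^4$ error is $O(\sqrt{d/n})$. Hence

$$
\zeta=\sum_j\big|\hat k_je^{-\mathrm i\hat\nu_j}-\kappa_je^{-\mathrm i(\mu_j-\mu_o)}\big|\quad\text{satisfies}\quad\|\zeta\|_{L^4}\lesssim\zeta_0 .
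$$

From now on $P_n$ refers to the second half of the sample. Define

$$
C_t+\mathrm iT_t=\sum_j\hat k_je^{\mathrm i(\theta_j-\hat\nu_j-t)},\qquad Q_t=T_t^3-3T_tC_t,\qquad F_n(t)=P_nQ_t.
$$

Let $F(t)$ be the mean of $F_n(t)$ given the first half.

**Moment bounds.** Put $C+\mathrm iT=\sum_j\kappa_je^{\mathrm ix_j}$ and $\partial=\sum_j\partial/\partial x_j$. Then $\partial T=C$ and $\partial C=-T$. The invariance behind the singularity reads $\partial f_0=-Tf_0$, so

$$
\mathbb E_0[\partial g]=\mathbb E_0[Tg]. \tag{12}
$$

Taking $g=T,T^3,T^5$ gives $\mathbb E_0T^{2l}\lesssim d^l$ for $l\le3$. It also gives $\mathbb E_0C=\mathbb E_0T^2\gtrsim d$, by Lemma 1. With $C_-=\max(-C,0)$ and $g=TC_-^2$, we get $\mathbb E_0C_-^3=\mathbb E_0[T^2(2C_--C_-^2)]\lesssim d$. For $d_0$ large, Jensen's inequality therefore yields

$$
\mathbb EC^3=\mathbb E_0C^3\ge(\mathbb E_0C)^3-O(d)\gtrsim d^3. \tag{13}
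$$

**The double root.** Condition on the first half, and put $Z=C_{\mu_o}-C$. All $\partial^lZ$ are bounded by $\zeta$. The function $f_1=f_0e^Z$ satisfies $\partial f_1=-T_{\mu_o}f_1$, and hence $(\partial^3+\partial)f_1=-Q_{\mu_o}f_1$. Integration by parts gives

$$
\mathbb E_0[Q_{\mu_o}g]=\mathbb E_0[e^Z(\partial^3+\partial)(e^{-Z}g)]
=\mathbb E_0[(\partial^3+\partial)g]+O\Big((\zeta+\zeta^3)\max_{l\le2}\|\partial^lg\|_\infty\Big).
$$

For $g=1+S$, the left side is $F(\mu_o)$. For $g=\partial S-T-TS$ it is $F'(\mu_o)$, by (12) and $dQ_t/dt=-\partial Q_t$. The operator $\partial^3+\partial$ annihilates $1$, $S$, $\partial S$ and $T$, and it maps $TS$ to an odd function. So the main term vanishes in both cases, and

$$
|F(\mu_o)|\lesssim\zeta+\zeta^3,\qquad|F'(\mu_o)|\lesssim d(\zeta+\zeta^3).
$$

Next, $|C_t|\le Kd$, $|T_{\mu_o}-T|\le\zeta$ and $\partial Q_t=3T_t^2C_t-3C_t^2+3T_t^2$. The conditional $L^2$ norms of $Q_{\mu_o}$ and $\partial Q_{\mu_o}$ are therefore $O(d^{3/2}(1+\zeta^3))$ and $O(d^2(1+\zeta^3))$. Adding the sampling errors and averaging over the first half gives

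$$
\mathbb E|F_n(\mu_o)|\lesssim\zeta_0,\qquad\mathbb E|F_n'(\mu_o)|\lesssim d\zeta_0. \tag{14}
$$

**Locating the root.** Since $\partial^3Q_t=6C_t^3-21T_t^2C_t+O(d^2)$,

$$
-F_n'''(t)=6P_nC^3+O\big(d^2(P_n|T|+\zeta+1)+d^3|t-\mu_o|\big).
$$

The event $\zeta>\sqrt d$ has probability $O(\zeta_0^4/d^2)=O(\rho^2)$. The bounded averages $P_nC^3/d^3$ and $P_n|T|/d$ deviate from their means by a fixed amount with probability $O(1/n)$, and $\mathbb E|T|\lesssim\sqrt d$. By (13) and Lemma 2(a), we can choose a small $t_0$ and a large $d_0$ such that, outside an event of probability $O(\rho^2)$,

$$
|\hat m_o-\mu_o|\le t_0\qquad\text{and}\qquad|F_n'''(t)|\gtrsim d^3\ \text{ for }|t-\mu_o|\le2t_0 .
$$

Let $\hat\mu_o$ minimize

$$
N(t)=(|F_n(t)|/d^3)^{1/3}+(|F_n'(t)|/d^3)^{1/2}
$$

over $|t-\hat m_o|\le t_0$. Outside the exceptional event, $N(\hat\mu_o)\le N(\mu_o)$. The error formula for the trapezoidal rule states that

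$$
F_n(b)-F_n(a)-\tfrac{b-a}2\{F_n'(a)+F_n'(b)\}=-\tfrac{(b-a)^3}{12}F_n'''(t^*)
$$

for some $t^*$ between $a$ and $b$. With $a=\mu_o$ and $b=\hat\mu_o$, it gives $|b-a|^3\lesssim N(\mu_o)^3+|b-a|N(\mu_o)^2$, and so $|\hat\mu_o-\mu_o|\lesssim N(\mu_o)$. By (14),

$$
\mathbb E|\hat\mu_o-\mu_o|^2\lesssim(\zeta_0/d^3)^{2/3}+\zeta_0/d^2+\rho^2\lesssim\rho^2 .\qquad∎
$$

## Appendix E. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Here $d>n^{1/3}$. Sets with $|A|>\sqrt n$ contribute at most $n^{-1/2}$ to (4). For smaller sets, $R(A)$ is the same in $G_n$ and $G_\infty$, because it depends only on the component of $o$ in $A$ and the edges meeting that component. The supremum of $R(A)$ over finite subsets of $G_\infty$ is finite exactly when the walk is transient [13, Chapter 2]. In that case $\sqrt n\rho$ is bounded. Conversely, every fixed finite $A\ni o$ gives $\liminf\sqrt n\rho\ge\sqrt{R(A)}$, which settles the recurrent case. ∎

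*Proof of Theorem 3.* Starting from $\lambda=0$, change either $\mu_o$ or $\lambda_o$ by $\varepsilon n^{-1/2}$. The squared Hellinger distance is $O(\varepsilon^2/n)$, which gives the lower bounds as in Appendix B.

For the upper bounds, use the fit of Appendix C with

$$
H_\xi=k\cos\varphi+\sin\varphi\sum_{j\sim i}(b_j\cos\theta_j+b_j'\sin\theta_j).
$$

Steps 1 and 2, and the case $|\lambda|>c_0$ of Step 3, are unchanged. For $|\lambda|\le c_0$, put $s=|h|+|k-\kappa|$. When $s=0$, the factor multiplying $\chi$ in $\Phi_\chi$ depends on $\varphi$ only through $\sin\varphi$, so $\Phi_{\cos\varphi}=0$ for all $b,b'$. Expanding in $(h,k)$ therefore gives

$$
\Phi_{\cos\varphi}=\tfrac12\mathcal Aq+O\big(s(|\xi-\xi^*|+|\lambda|)\big),\qquad q=\kappa-k+h\sum_{j\sim i}\beta_{ij}\sin x_j .
$$

Since $i$ has a neighbour, $\langle q^2\rangle\asymp s^2$. For small $c_0$, testing against $q$ in (6) yields $s\lesssim\eta_i$. Thus every $\mu_i$ is estimated with $L^2$ error $O(n^{-1/2})$.

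To estimate $\lambda_o$, we first recover the local base parameters by score matching [8]. Let $g=(-\sin x_o,(\cos x_o\sin x_j)_{j\sim o})^\top$. Integration by parts in $x_o$ gives

$$
\mathbb E_0[gg^\top]\,(\kappa_o,(\beta_{oj})_{j\sim o})^\top=-\mathbb E_0[\partial g/\partial x_o].
$$

Both integrands are even, so $\mathbb E_0$ may be replaced by $\mathbb E$. The matrix is uniformly positive definite. Replace expectations by sample means and locations by their estimates, solve, and project onto the parameter range. This gives an estimator $\check\xi$ of $\xi^*$ with $L^2$ error $O(n^{-1/2})$. The function $L_n$ of Step 4 is uniformly Lipschitz, and $L_n(\xi^*)=\lambda_o+O(\eta_o)$. Hence $L_n(\check\xi)$ estimates $\lambda_o$ at the same rate. ∎
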